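# UNIVERSAL APPROXIMATION BY THE PARTIAL SUMS OF ONE SERIES OF SMOOTH HIDDEN UNITS GENERATED BY AN IRRATIONAL ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White [19] assemble their approximators from blocks of equally weighted hidden units whose biases follow an irrational rotation. Each block imitates an indicator function, and the blocks are then chosen and weighted to suit the target. We show that for smooth activation functions a rotation can do all of the work. For a network with $r$ inputs, read the input weights, bias and sign of the $k$th unit from the $k$th point of a rotation of the $(r+2)$-dimensional torus. Add the first $n$ units with output weights $\pm1$ and no normalization. Suppose the activation has $(r+1)(r+2)$ continuous derivatives and is not a polynomial on the range of the biases. Then, for almost every rotation and starting point, these partial sums approximate every continuous function uniformly on compacta. Only the number of units depends on the target. For a class of odd analytic activations that includes tanh, the signs can be dropped. Independent random units almost surely fail to have this property.

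## 1. INTRODUCTION

Stinchcombe and White [19] (SW) proved that integrable activation functions with nonzero integral, under mild further conditions, give single hidden layer networks that are universal approximators. Their key step, Lemma 3.2 of SW, is arithmetic. It takes $n$ units with a common input weight and a common output weight, and places the $k$th unit essentially at the fractional part $\{kd\}$, where $d$ is irrational. By equidistribution this block is close to the indicator of the unit interval. The rotation plays no further part: the target is reached by moving, stretching and weighting many blocks.

This suggests a question. Can a single such block be a universal approximator by itself? All of its weights and biases would be fixed in advance by the rotation, and one would only choose where to stop adding units. Equidistribution seems to say no, since the averages of the units converge to one function. We show that the answer is yes if the mean of the units is made to cancel and the units are summed instead of averaged.

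Several known results reduce what must be fitted to the target. The hidden layer may be drawn at random (Igelnik and Pao [10]) or prescribed (for instance Bi and Deng [2]), provided the output weights are fitted. Conversely, under suitable conditions all output weights may equal one, provided the hidden parameters are fitted (Borodin [3], Shklyaev [18], Borodin and Shklyaev [4]). Special activation functions allow networks of fixed size with a few fitted real parameters (Maiorov and Pinkus [13], Guliyev and Ismailov [9]). Yarotsky [20] and Shen, Yang and Zhang [17] use irrational windings for that purpose in deeper networks. In our results neither layer is fitted, and standard smooth activations are allowed.

A series whose partial sums are dense is classically called universal; see Grosse-Erdmann [8]. When sums with unit weights are dense, such a series can be manufactured by concatenating corrections for a countable list of targets. The point here is that almost every rotation produces one without any such design.

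The proof uses the essential values of a cocycle, for which see Schmidt [16]. Discontinuities are known to create essential values over rotations of the circle (Oren [14], Pask [15]). For cocycles with finite dimensional values over rotations of the two-torus, Chevallier and Conze [5, 6] obtain recurrence from slow growth of the sums. Under Diophantine conditions they also obtain essential values from jumps, by means of Lebesgue's density theorem. We borrow both ideas. Our sums lie in an infinite dimensional space, and we need almost every rotation in every dimension. The additional step is a counting argument, Lemma 3.2 below, which shows that the sums return near zero at most dyadic time scales.

Section 2 gives the statements, with examples and limitations. The proofs occupy Section 3.

## 2. MAIN RESULTS

Let $C(\mathbb R^r)$ be the space of continuous real functions on $\mathbb R^r$, $r\ge1$. A subset is *uniformly dense on compacta* if it contains approximations of arbitrary uniform accuracy to any $f\in C(\mathbb R^r)$ on any compact set. We call a sequence $(g_n)$ *universal* if its terms form such a subset. Every continuous $f$ is then the locally uniform limit of a subsequence. A universal sequence is therefore also dense in the other two senses used by SW, namely locally in $L_p$, $1\le p<\infty$, and in measure for any Borel probability measure.

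For $c,d\in[0,1)^s$ put

$$u_k=\{c+kd\},\qquad k=0,1,2,\dots,$$

taking the fractional part in each coordinate. "Almost every $(c,d)$" refers to Lebesgue measure. Fix $B>0$, and associate with $v=(v_0,\dots,v_r)\in[0,1]^{r+1}$ the affine function

$$A_v(x)=B(2v_0-1)+\sum_{i=1}^r(2v_i-1)x_i .$$

Its bias lies in $[-B,B]$ and its input weights lie in $[-1,1]$. Let $\sigma(\theta)=1$ for $0\le\theta<1/2$ and $\sigma(\theta)=-1$ for $1/2\le\theta<1$.

**THEOREM 2.1:** Let $G:\mathbb R\to\mathbb R$ have $(r+1)(r+2)$ continuous derivatives, and suppose it is not a polynomial on $(-B,B)$. Take $s=r+2$ and write $u_k=(\theta_k,v_k)$ with $\theta_k\in[0,1)$. Then for almost every $(c,d)$ the sequence

$$g_n(x)=\sum_{k=0}^{n-1}\sigma(\theta_k)\,G(A_{v_k}(x)),\qquad n=1,2,\dots,$$

is universal. □

Thus $2r+4$ numbers, chosen once, determine an infinite list of excitatory and inhibitory units of strength one. Every continuous mapping is approximated, as closely as we please, by some initial segment of that list. The Gaussian density, the logistic function and softplus are allowed for every $B$. Any sufficiently smooth nonzero integrable $G$ is allowed for large $B$, whether or not its integral vanishes.

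Some regularity is needed. The function $G=1_{(0,1]}$ satisfies the hypotheses of Theorem 2.1 of SW, but it makes every $g_n$ integer valued.

The arithmetic is needed too. Suppose the $u_k$ are replaced by independent uniformly distributed points. The values of $g_n$ at three distinct inputs then perform a random walk in $\mathbb R^3$. This walk is not confined to a plane, because the units span a dense subspace, so it is transient [7]. Hence $(g_n)$ is almost surely not universal.

The next result keeps the form of the hidden layer in Lemma 3.2 of SW, with one input weight common to all units. It adds only signs, read from a second rotation.

**THEOREM 2.2:** Let $r=1$ and $a\ne0$, and let $G$ be real analytic on $\mathbb R$, integrable and not identically zero. Take $s=2$ and write $u_k=(\theta_k,v_k)$. Then for almost every $(c,d)$ the sequence $\sum_{k=0}^{n-1}\sigma(\theta_k)G(a(x-v_k))$ is universal. □

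For odd activation functions the mean can cancel without signs, so that all output weights are equal, as they are in the block of SW.

**THEOREM 2.3:** Let $G$ be odd and real analytic on $\mathbb R$, with $G'$ integrable. Suppose that $G^{(2j)}(B)\ne0$ for $j=0,1,2,\dots$. Take $s=r+1$. Then for almost every $(c,d)$ the sequence $\sum_{k=0}^{n-1}G(A_{u_k}(x))$ is universal. □

If $G$ is not identically zero, the condition on $B$ excludes only countably many values. The choice $G=\tanh$, $B=1$ is allowed: each derivative of tanh is a nonzero integer polynomial in tanh, and $\tanh1$ is transcendental.

These theorems depend on the discontinuities of the sign and of the fractional part. For smooth families of units, the following criterion makes this exact. Here $e_i$ is the $i$th coordinate vector.

**THEOREM 2.4:** Let $\Phi:[0,1]^s\times\mathbb R^r\to\mathbb R$ be infinitely differentiable, with $\int\Phi(u,x)\,du=0$ for every $x$. Let $\mathcal J$ be the linear span of the jumps across the faces of the cube,

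$$x\mapsto\Phi(u+e_i,x)-\Phi(u,x),\qquad 1\le i\le s,\quad u\in[0,1]^s\text{ with $i$th coordinate }0 .$$

If $\mathcal J$ is uniformly dense on compacta, then $\sum_{k=0}^{n-1}\Phi(u_k,\cdot)$ is universal for almost every $(c,d)$. Otherwise, for almost every $d$, it is universal for no $c$. □

When $s=1$, the space $\mathcal J$ has dimension at most one. So for infinitely differentiable $G$ and almost every $d$, a block driven by a single circle rotation, as in SW, is not universal even after its mean is subtracted. Theorem 2.2 shows that two frequencies can suffice. Universality in Theorem 2.1 is likewise lost, for such $G$, if the sign and the maps $v_i\mapsto2v_i-1$ are all replaced by cosines of period one, since then $\mathcal J=\{0\}$.

We obtain no bound on the number of units needed and no explicit pair $(c,d)$. We do not treat the particular starting point $c=0$. The order of smoothness in Theorem 2.1 is not claimed to be the least possible.

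## 3. MATHEMATICAL PROOFS

Fix $L\in\mathbb N$, and let $K=[-L,L]^r$ and $X=C(K)$, with the supremum norm $\|\cdot\|$. To prove universality it suffices to prove density in $X$ almost surely for each $L$.

We identify $[0,1)^s$ with the torus and write $\lambda$ for Lebesgue measure. Let $\Omega$ be the set of pairs $\omega=(c,d)$, with its Lebesgue measure $P$. The map $T(c,d)=(c+d,d)$ preserves $P$. All sets considered are Borel sets.

For each $i$ let $\mathcal C_i\subset[0,1)$ be a finite set of *cuts* containing $0$. The cuts divide $[0,1)^s$ into half open boxes. Put $m=rs+1$. We call $\Phi:[0,1)^s\times\mathbb R^r\to\mathbb R$ *admissible* if:

1. $\int\Phi(u,x)\,du=0$ for every $x$;
2. the restriction of $\Phi$ to each box extends to the closed box, with derivatives $\partial_u^\gamma\partial_x^\alpha\Phi$ jointly continuous in $(u,x)$ for all $\gamma\in\{0,1\}^s$ and $|\alpha|\le m$.

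In the lemmas $\Phi$ is admissible, $F(u)=\Phi(u,\cdot)\in X$, and

$$Z_n(\omega)=\sum_{k=0}^{n-1}F(u_k),\qquad\text{so that}\qquad Z_{n+q}(\omega)=Z_n(\omega)+Z_q(T^n\omega).$$

We begin by showing that the partial sums take few distinguishable values.

**LEMMA 3.1:** Let $\varepsilon>0$. For almost every $d$ there are numbers $\Gamma_M(d)$, measurable in $d$, such that $\log\Gamma_M(d)=o(M)$ and, for every $c$, the set $\{Z_k(c,d):0\le k<2^M\}$ is covered by at most $\Gamma_M(d)$ sets of diameter less than $\varepsilon$.

**PROOF:** Let $\Delta_n(c,d)$ be the supremum of $|\#\{k<n:u_k\in R\}-n\lambda(R)|$ over products of intervals $R\subset[0,1)^s$. Beck's theorem [1] (Khinchin's, when $s=1$) states that

$$\Delta_n(0,d)=O\big((\log n)^s(\log\log n)^2\big)$$

for almost every $d$. A translate of $R$ modulo one is a union of at most $2^s$ such products. Fixing $\rho$ with $s<\rho<m/r$, we obtain $\Delta_n(c,d)\le C(d)\log^\rho(n+1)$ for all $c$ and $n\ge1$.

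We next use the Koksma–Hlawka argument. Let $R=\prod[a_i,a_i')$ be one of the boxes, and let $\phi$ have continuous derivatives $\partial^\gamma\phi$, $\gamma\in\{0,1\}^s$, on its closure. For $u\in R$,

$$\phi(u)=\sum_\gamma\int\partial^\gamma\phi(y)\prod_{i:\gamma_i=1}dy_i ,$$

where $y_i$ runs from $a_i$ to the $i$th coordinate of $u$ if $\gamma_i=1$, and $y_i=a_i$ otherwise. This expresses $\phi1_R$ as a superposition of indicators of products of intervals, with total weight at most $W=2^s\max_\gamma\sup|\partial^\gamma\phi|$. Therefore

$$\Big|\sum_{k<n}(\phi1_R)(u_k)-n\int_R\phi\Big|\le W\Delta_n(c,d).$$

Apply this to $\phi=\partial_x^\alpha\Phi(\cdot,x)$, for $x\in K$ and $|\alpha|\le m$, and sum over the boxes. The integrals add up to zero. Hence all $Z_k$ with $k<2^M$ lie in a ball of radius $C'(d)M^\rho$ in $C^m(K)$.

By Kolmogorov and Tikhomirov [11], a ball of radius $t$ in $C^m(K)$ is covered by at most $\exp(C(1+t/\varepsilon)^{r/m})$ sets of diameter less than $\varepsilon$ in $X$. Since $\rho r/m<1$, the result follows. □

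A pigeonhole argument would now give returns near zero at some times. We need returns at times of a known order of magnitude.

**LEMMA 3.2:** Let $Q\subset\Omega$ and $\varepsilon>0$. For $l\ge1$, let $Q_l$ be the set of $\omega\in Q$ for which no integer $q$ satisfies

$$2^{l-1}<q<2^{l+1},\qquad T^q\omega\in Q,\qquad\|Z_q(\omega)\|<\varepsilon .$$

Then $M^{-1}\sum_{l=1}^{M-1}P(Q_l)\to0$ as $M\to\infty$.

**PROOF:** Fix $M$ and an $\omega$ to which Lemma 3.1 applies. Color the integers $0\le k<2^M$ with at most $2\Gamma_M(d)$ colors, in such a way that when $k$ and $k'$ have the same color,

$$1_Q(T^k\omega)=1_Q(T^{k'}\omega)\qquad\text{and}\qquad\|Z_k(\omega)-Z_{k'}(\omega)\|<\varepsilon .$$

For $0\le l<M$, the dyadic block of length $2^{l+1}$ containing $k$ has two halves. Call the level $l$ *vacant* for $k$ if the half not containing $k$ has no integer of the color of $k$. Let $V(k)$ be the number of vacant levels.

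Fix a color that occurs. Descend from the whole interval to a single integer, at each step choosing uniformly among the halves in which this color occurs. An integer $k$ of this color is reached with probability $2^{-(M-V(k))}$, and these probabilities sum to one (Kraft's identity). Summing over colors gives $2^{-M}\sum_k2^{V(k)}\le2\Gamma_M(d)$. By Jensen's inequality,

$$2^{-M}\sum_kV(k)\le\min\{M,\ \log_2(2\Gamma_M(d))\}.\tag{1}$$

Now let $1\le l<M$, and let $k$ lie in the first quarter of its block of length $2^{l+1}$. Every $k'$ in the second half of the block satisfies $2^{l-1}<k'-k<2^{l+1}$. Also $Z_{k'-k}(T^k\omega)=Z_{k'}(\omega)-Z_k(\omega)$. Consequently, if $T^k\omega\in Q_l$, then $l$ is vacant for $k$.

For each $l$, one quarter of the integers $k$ are of this kind. Integrating (1) and using the invariance of $P$, we get

$$\frac14\sum_{l=1}^{M-1}P(Q_l)\le\int\min\{M,\ \log_2(2\Gamma_M(d))\}\,dP .$$

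The right side is $o(M)$ by Lemma 3.1 and bounded convergence. □

From now on $n$ runs through the powers of two that are at least $4$. The next lemma counts visits to thin sets.

**LEMMA 3.3:** Under $P$ the points $u_k$ are uniformly distributed and pairwise independent. Let $V_n\subset[0,1)^s$ satisfy $n\lambda(V_n)\to v<\infty$, let $\tau\in\{1/4,1\}$, and put $N_n=\#\{0\le k<\tau n:u_k\in V_n\}$. Then $\int_QN_n\,dP\to\tau vP(Q)$ for every $Q\subset\Omega$.

**PROOF:** For $k\ne k'$, the map $(c,d)\mapsto(c+kd,c+k'd)$ is a surjective endomorphism of the torus $\Omega$, so it preserves $P$. This proves the first assertion. It also shows that $N_n-\int N_n\,dP$ is bounded in $L_2(P)$.

As a function of $(c,d)$, the term $1_{V_n}(u_k)-\lambda(V_n)$ has only frequencies $(j,kj)$ with $j\in\mathbb Z^s\setminus\{0\}$. Its Fourier coefficients have modulus at most $\lambda(V_n)$. A given frequency occurs for at most one $k$, so every Fourier coefficient of $N_n-\int N_n\,dP$ tends to zero. This function therefore tends weakly to zero in $L_2(P)$. Test it against $1_Q$. □

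Let $E$ be the set of $h\in X$ with the following property: for every $Q$ with $P(Q)>0$ and every $\varepsilon>0$, there is $q\ge1$ such that

$$P\{\omega\in Q:\ T^q\omega\in Q,\ \|Z_q(\omega)-h\|<\varepsilon\}>0.\tag{2}$$

These are the essential values of [16], restricted to positive times. We include the proof of their standard properties.

**LEMMA 3.4:** The set $E$ is closed, and closed under addition. If $E=X$, then $\{Z_q(\omega):q\ge1\}$ is dense in $X$ for almost every $\omega$.

**PROOF:** That $E$ is closed is immediate. Let $h,h'\in E$, and let $Q'$ be the set in (2). There are $q'\ge1$ and a set of positive measure of $\omega\in Q'$ with $T^{q'}\omega\in Q'$ and $\|Z_{q'}(\omega)-h'\|<\varepsilon$. For these $\omega$ we have $T^{q'+q}\omega\in Q$ and $\|Z_{q'+q}(\omega)-h'-h\|<2\varepsilon$. Thus $h+h'\in E$.

If $h\in E$, then by (2) the set of $\omega$ whose sums never enter a given open ball about $h$ is null. The last assertion follows because $X$ is separable. □

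We produce essential values by shifting the starting point very slightly. Fix a coordinate $i$ and write $\omega+t=(c+te_i,d)$ for real $t$. This shift preserves $P$ and commutes with $T$.

**LEMMA 3.5:** Let $h\in X$. Suppose that for every $Q$ with $P(Q)>0$ and every $\varepsilon>0$ there are constants $\kappa,C>0$ with the following property. For all large $n$ there is a set $H_n\subset Q$ with $P(H_n)\ge\kappa$ such that

$$\lambda\{|t|\le C/n:\ \|Z_q(\omega+t)-Z_q(\omega)-h\|<\varepsilon\}\ge\kappa/n\tag{3}$$

whenever $\omega\in H_n$ and $n/4<q<n$. Then $h\in E$.

**PROOF:** Let $P(Q)>0$ and $\varepsilon>0$. By Lebesgue's density theorem on lines and the theorems of Fubini and Egorov, there is $Q'\subset Q$ of positive measure on which

$$\delta^{-1}\lambda\{|t|\le\delta:\omega+t\notin Q\}\to0\quad\text{uniformly as }\delta\downarrow0 .$$

Apply the hypothesis to $Q'$, obtaining $\kappa$, $C$ and $H_n\subset Q'$. By Lemma 3.2, also applied to $Q'$, there are arbitrarily large $l$ with $P(Q'_l)<\kappa$. Take $n=2^{l+1}$ for such an $l$, so large that

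$$\lambda\{|t|\le C/n:\omega+t\notin Q\}<\kappa/(3n)\qquad\text{for all }\omega\in Q'.\tag{4}$$

The set $H_n\setminus Q'_l$ has positive measure. So for some $q$ with $n/4<q<n$, a set of positive measure of $\omega\in H_n$ satisfies $T^q\omega\in Q'$ and $\|Z_q(\omega)\|<\varepsilon$.

For each such $\omega$, use (3), and use (4) at both $\omega$ and $T^q\omega$. There remains a set of $t$ of measure at least $\kappa/(3n)$ for which

$$\omega+t\in Q,\qquad T^q(\omega+t)\in Q,\qquad\|Z_q(\omega+t)-h\|<2\varepsilon .$$

By Fubini's theorem, some single $t$ works for a set of $\omega$ of positive measure. Since the shift preserves $P$, this proves (2) with $2\varepsilon$ in place of $\varepsilon$. □

A *wall* in direction $i$ is a set on which the $i$th coordinate equals a cut $a\in\mathcal C_i$, while every other coordinate ranges over an open interval between consecutive cuts. For $\xi$ in such a wall, define the jump

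$$J(\xi)=\lim_{t\downarrow0}\,[F(\xi+te_i)-F(\xi-te_i)],$$

with addition modulo one. It is a continuously differentiable $X$-valued function on the wall. Define also $D_i=\int\partial_iF(u)\,du$, the derivative being taken within each box.

**LEMMA 3.6:** The set $E$ contains the closed linear span of the vectors $D_1,\dots,D_s$ and of all differences $J(\xi)-J(\xi')$, where $\xi$ and $\xi'$ belong to the same wall.

**PROOF:** Fix $i$. Let $p$ be the number of cuts in $\mathcal C_i$, and let $\Lambda=\sup\|\partial_iF\|$. Write $U(\delta)$ for the set of points whose $i$th coordinate is within $\delta$ of a cut, modulo one. For small $\delta$ we have $\lambda(U(\delta))=2p\delta$.

*Step 1: $\pm J(\xi)\in E$ for $\xi$ in a wall at the cut $a\in\mathcal C_i$.* Given $Q$ and $\varepsilon$, choose $\eta>0$ with $2\eta\Lambda<\varepsilon/2$ and $4p\eta<P(Q)$. Choose a neighborhood $W$ of $\xi$ in the wall on which $\|J-J(\xi)\|<\varepsilon/2$. Let $|W|$ be its $(s-1)$-dimensional measure, with $|W|=1$ if $s=1$. Put

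$$V_n=\{\zeta-te_i:\zeta\in W,\ 0<t<\eta/n\},\qquad U_n=U(2\eta/n).$$

Let $H_n$ be the set of $\omega\in Q$ such that $u_k\in V_n$ for some $k<n/4$, and $u_{k'}\notin U_n$ for every other index $k'<n$. Since $V_n\subset U_n$, the index $k$ is unique. With $N_n=\#\{k<n/4:u_k\in V_n\}$, Lemma 3.3 gives

$$P(H_n)\ge\int_QN_n\,dP-\frac{n^2}{4}\lambda(V_n)\lambda(U_n)\ \longrightarrow\ \frac{\eta|W|}{4}\,\big(P(Q)-4p\eta\big)>0 .$$

Let $\omega\in H_n$, $n/4<q<n$ and $\eta/n<t<2\eta/n$. When $n$ is large, the shift by $te_i$ carries $u_k$ across the wall at a point $\zeta\in W$. No other crossing of a cut occurs among $u_0,\dots,u_{q-1}$. Hence

$$\|Z_q(\omega+t)-Z_q(\omega)-J(\zeta)\|\le qt\Lambda<\varepsilon/2 .$$

So (3) holds for $h=J(\xi)$, with suitable $\kappa$ and $C$, and Lemma 3.5 gives $J(\xi)\in E$. Placing $V_n$ on the other side of the wall and shifting by $-t$ gives $-J(\xi)\in E$.

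*Step 2: $\mathbb RD_i\subset E$.* By Lemma 3.4 it suffices to treat $h=\eta D_i$ with $0<|\eta|<1/(16p)$. Let $Q$ and $\varepsilon$ be given.

The function $\partial_iF$ is a uniform limit of step functions. Equidistribution therefore gives $q^{-1}\sum_{k<q}\partial_iF(u_k)\to D_i$ for almost every $\omega$. By Egorov's theorem we may shrink $Q$ so that the convergence is uniform on $Q$.

Let $H_n$ be the set of $\omega\in Q$ for which no $u_k$ with $k<n$ lies in $U(8|\eta|/n)$. By Lemma 3.3,

$$\liminf P(H_n)\ge(1-16p|\eta|)P(Q)>0 .$$

Choose $0<\delta\le1$ with $\delta|\eta|\,\|D_i\|<\varepsilon/2$. Let $\omega\in H_n$, $n/4<q<n$ and $t=\tau\eta/q$ with $1\le\tau\le1+\delta$. Then $|t|<8|\eta|/n$, so none of $u_0,\dots,u_{q-1}$ crosses a cut. Since $\partial_iF$ is uniformly continuous on each box,

$$Z_q(\omega+t)-Z_q(\omega)=t\sum_{k<q}\partial_iF(u_k)+o(1)=\tau\eta D_i+o(1),$$

uniformly in $\omega$, $q$ and $\tau$ as $n\to\infty$. These values of $t$ fill an interval of length at least $\delta|\eta|/n$. Lemma 3.5 gives $\eta D_i\in E$.

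*Step 3: passage to the span.* Let $\xi$ lie in a wall in direction $i$, let $j\ne i$, and let $\tau\in\mathbb R$. By Step 1 and Lemma 3.4,

$$N\,[J(\xi+\tau e_j/N)-J(\xi)]\in E$$

for all large integers $N$. Letting $N\to\infty$ gives $\tau\,\partial_jJ(\xi)\in E$.

Being closed and closed under addition, $E$ now contains the closed linear span of all the $D_i$ and all the tangential derivatives $\partial_jJ(\xi)$. Integrating along a segment in the wall shows that this span contains $J(\xi)-J(\xi')$. □

In view of Lemmas 3.4 and 3.6, the positive assertions of Section 2 reduce to checking that a linear span is dense.

**PROOF OF THEOREM 2.1:** Put $\Phi(\theta,v,x)=\sigma(\theta)G(A_v(x))$, with cuts $0$ and $1/2$ for $\theta$ and the single cut $0$ for each $v_i$. Its mean is zero because that of $\sigma$ is zero. Within each box $\Phi$ does not depend on $\theta$, and $m=r(r+2)+1=(r+1)^2$. Admissibility therefore requires at most $(r+1)+(r+1)^2=(r+1)(r+2)$ derivatives of $G$.

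On the wall $\theta=0$ the jump is $2G(A_v(\cdot))$. By Lemma 3.6, $E$ contains the closed span $S$ of all differences of two units $G(w\cdot x+b)$ with $w\in(-1,1)^r$ and $|b|<B$.

We show that $S=X$ by the method of Leshno, Lin, Pinkus and Schocken [12]. Let $\varphi$ be infinitely differentiable with compact support in $(-B,B)$. Because $\int\varphi'=0$, the function

$$x\mapsto\int G(w\cdot x+b)\varphi'(b)\,db=\int G(t)\varphi'(t-w\cdot x)\,dt$$

belongs to $S$ for each $w\in(-1,1)^r$. It depends smoothly on $w$ as an element of $X$. Applying $\partial_w^\alpha$ at $w=0$ shows that $S$ contains

$$(-x)^\alpha\int G(t)\varphi^{(|\alpha|+1)}(t)\,dt .$$

Since $G$ is not a polynomial on $(-B,B)$, for each $\alpha$ some $\varphi$ makes the integral nonzero. So $S$ contains every monomial, and $S=X$ by the Weierstrass theorem. Lemma 3.4 completes the proof. □

**PROOF OF THEOREM 2.2:** The function $\Phi(\theta,v,x)=\sigma(\theta)G(a(x-v))$ is admissible. By Lemma 3.6, $E$ contains the closed span of the differences of the functions $G(a(\cdot-v))$, $0<v<1$.

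Let $\nu$ be a finite signed measure on $K$ that annihilates these differences. Then $\psi(v)=\int G(a(x-v))\,d\nu(x)$ is constant on $(0,1)$. It is real analytic and integrable on $\mathbb R$, so it vanishes identically. The Fourier transform of $G$ is nonzero on some interval, so that of $\nu$ vanishes on an interval. As the latter is entire, $\nu=0$. The Hahn–Banach theorem gives $E=X$, and Lemma 3.4 applies. □

We prove Theorem 2.4 next, since Theorem 2.3 follows from it.

**PROOF OF THEOREM 2.4:** The function $\Phi$ is admissible with $\mathcal C_i=\{0\}$ for every $i$. On the wall in direction $i$ we have $J(\xi)=\Phi(\xi,\cdot)-\Phi(\xi+e_i,\cdot)$ and $D_i=-\int J(\xi')\,d\xi'$. Thus

$$J(\xi)=\int[J(\xi)-J(\xi')]\,d\xi'-D_i .$$

By Lemma 3.6, $E$ contains the closure of $\mathcal J$ in $X$. The first assertion follows from Lemma 3.4.

Suppose instead that $\mathcal J$ is not uniformly dense on compacta. Then some nonzero compactly supported signed measure $\nu$ annihilates it. The function $\phi(u)=\int\Phi(u,x)\,d\nu(x)$ is smooth on the closed cube, has mean zero, and takes equal values on opposite faces.

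To estimate its Fourier coefficient at $j\in\mathbb Z^s$, integrate by parts twice in each variable for which $j_i\ne0$. Each time the first boundary term vanishes, because agreement on a pair of opposite faces is preserved by differentiation and integration in the other variables. Hence

$$|\hat\phi(j)|\le C\prod_{i=1}^s(1+|j_i|)^{-2}.$$

The Fourier series converges absolutely to $\phi$. Summing geometric progressions gives, for all $c$ and all $q\ge1$,

$$\Big|\sum_{k<q}\phi(u_k)\Big|\le\sum_{j\ne0}\frac{|\hat\phi(j)|}{|\sin(\pi j\cdot d)|}.\tag{5}$$

The integral of $|\sin(\pi j\cdot d)|^{-2/3}$ over $d$ is finite and independent of $j\ne0$, and $\sum_j|\hat\phi(j)|^{2/3}<\infty$. So for almost every $d$ the terms on the right of (5) have summable $2/3$ powers, and are therefore summable. For such $d$ and any $c$, the integrals of the partial sums against $\nu$ are bounded. This rules out universality. □

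**PROOF OF THEOREM 2.3:** Put $\Phi(u,x)=G(A_u(x))$. Replacing each coordinate of $u$ by one minus itself changes the sign of $A_u$. Since $G$ is odd, $\Phi$ has mean zero. By Theorem 2.4 it suffices to show that a signed measure $\nu$ on $K$ that annihilates $\mathcal J$ is zero.

The jumps in the bias coordinate are $G(w\cdot x+B)-G(w\cdot x-B)$, for $w\in[-1,1]^r$. Applying $\partial_w^\alpha$ at $w=0$, with $|\alpha|$ even, gives $2G^{(|\alpha|)}(B)x^\alpha$. So $\nu$ annihilates every monomial of even total degree.

Now fix $1\le i\le r$, and let $\mu$ be $\nu$ minus its image under the reflection $x_i\mapsto-x_i$. The jumps in the $i$th weight coordinate give

$$\int G(w\cdot x+b)\,d\mu(x)=0$$

whenever $w_i=1$, $|w_j|<1$ for $j\ne i$, and $|b|<B$. By analyticity this holds for all real $b$.

Differentiate in $b$ and take the Fourier transform in $b$. The function $G'$ is integrable, and it is not identically zero because $G(0)=0\ne G(B)$. Its transform is therefore nonzero on an open interval $I$ with $0\notin I$. It follows that $\int e^{\mathrm i\tau w\cdot x}\,d\mu(x)=0$ for all $\tau\in I$ and all $w$ as above. The points $\tau w$ fill an open subset of $\mathbb R^r$, and the transform of $\mu$ is entire, so $\mu=0$.

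Thus $\nu$ is invariant under every coordinate reflection, and so it annihilates all monomials of odd total degree as well. By the Weierstrass theorem, $\nu=0$. □
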